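# When OPTIONAL Alone Can Simulate SPARQL

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidt, Meier, and Lausen proved that SPARQL evaluation remains PSPACE-complete when OPTIONAL is the only operator. We strengthen this theorem to a simulation that leaves the data untouched and preserves all answers, under set semantics. We (a) rewrite any query, in polynomial time, into an OPTIONAL-only expression followed by one unboundness test and a projection. The rewriting is correct on every document that has at least two triples and no two interchangeable terms. For queries without equality filters, it suffices that two triples remain after interchangeable terms are identified. We (b) show that these are exactly the nonempty documents on which such a rewriting is possible. Finally, we (c) prove that OPTIONAL-only evaluation, parameterized by query size, is AW[∗]-complete, and that equivalence of OPTIONAL-only expressions is undecidable from nesting depth two on.

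## 1 Introduction

An RDF document is a finite set of (*subject*, *predicate*, *object*) triples. A SPARQL query matches triple patterns against such a document and combines the resulting variable bindings with the operators AND, FILTER, OPTIONAL, UNION, and SELECT. Operator OPTIONAL, written OPT below, is a left outer join: it extends a binding where it can and otherwise keeps it.

Pérez, Arenas, and Gutierrez [12] showed that deciding whether a given mapping is an answer is PSPACE-complete. Schmidt, Meier, and Lausen [15, Theorem 3] obtained the same bound for OPT alone. They encode quantified Boolean formulas over a document designed for the purpose. Their theorem therefore turns one instance of SPARQL evaluation into an OPT-only instance over *different* data, and it preserves a single yes/no answer. We ask whether OPT can reproduce the whole result of a query on the *given* data.

The known results on expressive power suggest that it cannot. Full SPARQL has the power of relational algebra [1], and Zhang and Van den Bussche [16] proved that AND is the only one of the five operators that the others can express. Subsequent work simulates difference by OPT together with joins and filters [17], compares the non-monotone operators with each other [9], and eliminates UNION from Boolean queries [18]. To our knowledge, no earlier result removes AND, UNION, and all inner filters together.

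We show that they can be removed, except on two kinds of documents. The first kind consists of certain Cartesian products. The second consists of documents with two interchangeable terms, and it matters only for queries with equality filters. One rewriting, which never inspects the data, works on all other documents. On the exceptional documents the task is impossible, even for a rewriting that knows the document.

We then consider two questions that PSPACE-completeness does not answer. The first is the complexity of evaluating small queries on large documents, which has been studied for well-designed patterns [11, 14]. The second is equivalence. It is decidable for well-designed and weakly well-designed patterns [10, 7], and undecidable with projection [13] or unrestricted filters [17]. Closest to our setting, Kaminski and Kostylev [8] proved that subsumption is undecidable for patterns built from AND and OPT.

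Our contributions are the following.

- We rewrite every query into a quadratic-size OPT-only expression with one final unboundness test and a projection. The rewriting is correct outside the two exceptional cases, and it increases the nesting depth of OPT by at most a constant.
- We prove that both exceptions are necessary, document by document, and that the final test cannot be dropped in general.
- We determine the parameterized complexity of OPT-only evaluation, for unbounded nesting depth and for each fixed depth $d\ge 2$.
- We prove that equivalence and containment of OPT-only expressions are undecidable at depth two, which is the least possible depth.

**Structure.** Section 2 fixes notation. Section 3 presents the rewriting and its limits. Sections 4 and 5 treat parameterized complexity and equivalence, and Section 6 concludes. Full proofs are in the appendix.

## 2 Preliminaries

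**RDF and SPARQL Syntax.** We use the formalization of [12, 15]. Terms are blank nodes ($B$), IRIs ($I$), and literals ($L$), and $V$ is an infinite set of variables. Juxtaposition of these letters denotes union. A *document* is a finite subset of $BI\times I\times BIL$, and a *triple pattern* is an element of $BIV\times IV\times BILV$.

*Expressions* are built from triple patterns with AND, UNION, OPT, and FILTER. A filter condition is a Boolean combination of atoms $\mathit{bnd}(?x)$, $?x=c$, and $?x={?y}$. A *query* is an expression $Q$ or has the form $\mathrm{SELECT}_S(Q)$. It is *equality-free* if its filter conditions contain only $\mathit{bnd}$ atoms. We write $\mathcal O$ for the class of expressions whose only operator is OPT.

**SPARQL Semantics.** A *mapping* is a finite partial function from variables to terms. Two mappings are *compatible*, written $\mu\sim\nu$, if they agree wherever both are defined. For sets of mappings, put

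$$
\begin{aligned}
\Omega_1\Join\Omega_2&=\{\mu\cup\nu\mid \mu\in\Omega_1,\ \nu\in\Omega_2,\ \mu\sim\nu\},\\
\Omega_1\setminus\Omega_2&=\{\mu\in\Omega_1\mid \mu\not\sim\nu\text{ for all }\nu\in\Omega_2\},\\
\Omega_1\mathbin{⟕}\Omega_2&=(\Omega_1\Join\Omega_2)\cup(\Omega_1\setminus\Omega_2).
\end{aligned}
$$

The set $[\![t]\!]_D$ of *answers* of a triple pattern $t$ consists of the mappings $\mu$ with domain $\mathit{vars}(t)$ and $\mu(t)\in D$. The operators AND, UNION, OPT, FILTER, and $\mathrm{SELECT}_S$ denote $\Join$, $\cup$, ⟕, selection, and the restriction $\pi_S$ of all mappings to $S$. An equality atom with an unbound variable is false. The EVALUATION problem asks, given $Q$, $D$, and $\mu$, whether $\mu\in[\![Q]\!]_D$.

**Chains and Depth.** We write $E;F_1;\dots;F_n$ for $(\cdots(E\ \mathrm{OPT}\ F_1)\cdots)\ \mathrm{OPT}\ F_n$ and call the $F_i$ *steps*. The *depth* is defined by $d(t)=0$ and
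$$d(Q_1\ \mathrm{OPT}\ Q_2)=\max(d(Q_1),\,d(Q_2)+1).$$
Every other operator takes the maximum depth of its arguments. This is the nesting depth of OPTIONAL blocks in the concrete syntax. It is at most the OPT-rank of [15], which also counts nesting on the left.

**Twins.** For a triple $\tau$, let $\tau[j\leftarrow a]$ be $\tau$ with its $j$-th component replaced by $a$. Terms $a$ and $b$ are *twins* in $D$, written $a\approx b$, if
$$\tau[j\leftarrow a]\in D\iff\tau[j\leftarrow b]\in D\qquad\text{for all }\tau\in D,\ j\in\{1,2,3\}.\tag{1}$$
This equivalence relation is the Leibniz congruence of equality-free logic [2]. Replacing a component of a triple of $D$ by a twin gives another triple of $D$. We write $\bar a$ for the class of $a$ and put $\bar D=\{(\bar a,\bar b,\bar c)\mid(a,b,c)\in D\}$.

## 3 Rewriting SPARQL into OPT

We begin with the documents on which the rewriting works.

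**Definition 1.** A document $D$ is *rich* if $|\bar D|\ge2$. It is *twin-free* if no two distinct terms occurring in it are twins. It is *admissible* for a query $Q$ if it is rich and, in addition, $D$ is twin-free or $Q$ is equality-free. □

A nonempty document that is not rich is the product of three twin classes. Hence every document that is not a Cartesian product is admissible for all equality-free queries. Every twin-free document with at least two triples is admissible for all queries.

**Example 1.** The document $\{(a,p,b),(b,p,c)\}$ is rich and twin-free. In $\{(a,p,b),(a,p,c)\}$ the terms $b$ and $c$ are twins, and the document is not rich. □

Our main result is the following.

**Theorem 1.** Let $Q$ be a query, let $X=\mathit{vars}(Q)$, and let $\mu$ be a mapping with domain contained in $X$. In polynomial time one can compute expressions $E,E'\in\mathcal O$ and a variable $?f$ from $Q$, and an expression $E_\mu\in\mathcal O$ from $Q$ and $\mu$, such that the following holds for every document $D$ admissible for $Q$.

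1. $[\![Q]\!]_D=[\![\mathrm{SELECT}_X(E\ \mathrm{FILTER}\ \neg\mathit{bnd}(?f))]\!]_D$.
2. Suppose that no predicate of $D$ is also a subject of $D$. Then $[\![\mathrm{SELECT}_X(E')]\!]_D$ equals $[\![Q]\!]_D$ if the latter is nonempty, and otherwise consists of the empty mapping.
3. $\mu\in[\![Q]\!]_D$ iff $\rho_D\in[\![E_\mu]\!]_D$, where $\rho_D$ is a mapping on nine variables computed from $D$ alone in polynomial time.

All three expressions have $O(|Q|^2)$ triple patterns and depth at most $d(Q)+O(1)$. The expressions $E$ and $E'$ contain only constants of $Q$. □

Part 1 is a normal form with a single filter. Part 2 needs no filter. Its extra hypothesis holds whenever the document represents an edge-labeled graph whose labels are not used as nodes.

Part 3 needs neither filter nor projection, and it implies Theorem 3 of [15]. Indeed, the PSPACE-hardness proof for full SPARQL in [12] uses the document
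$$\{(a,\mathit{tv},0),\ (a,\mathit{tv},1),\ (a,\mathit{false},0),\ (a,\mathit{true},1)\},$$
which is rich and twin-free.

The obstacle in proving Theorem 1 is that OPT never discards a mapping. The reductions in [12, 15] make unwanted mappings harmless by binding a variable to $0$ where the context binds it to $1$. In [15] this device is used to eliminate AND. We adopt the idea of conflicting bindings, but an unknown document offers no constants with which to force a conflict.

Our substitute is a *key*: a triple $(p,o,s)\notin D$ in which $p$ is a predicate, $o$ an object, and $s$ a subject of $D$. Because the positions are rotated, every rich document has a key. Three triple patterns can guess one, and a correct guess conflicts with every match of a pattern made of the same three variables. For $m=(?m_1,?m_2,?m_3)$, let $\mathit{pick}(m)$ be the list
$$(\_,?m_1,\_)\ ;\ (\_,\_,?m_2)\ ;\ (?m_3,\_,\_),$$
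where each underscore is a new variable.

**Example 2.** Let $t_1,t_2$ be triple patterns, and let $m$ and $k$ each consist of three new variables. On a rich document, consider
$$t_1\ ;\ (t_2;\mathit{pick}(m))\ ;\ (m;k).$$
The last step binds $k$ unless $t_2$ was matched and $m$ received a key. The answers that leave $k$ unbound therefore project exactly to the answers of $t_1\ \mathrm{AND}\ t_2$. □

Keys suffice to eliminate join and difference. To remove UNION and FILTER without increasing the depth by more than a constant, we evaluate the query in registers whose contents are encoded by triples of the document.

The next theorem shows that Definition 1 is exact. An *OPT-form* is a query $\mathrm{SELECT}_S(E\ \mathrm{FILTER}\ \neg\mathit{bnd}(?f))$ with $E\in\mathcal O$. Let
$$Q_\cup=(?x_1,?x_2,?x_3)\ \mathrm{UNION}\ (?y_1,?y_2,?y_3).$$

**Theorem 2.**

1. If $D$ is nonempty and not rich, then no OPT-form agrees with $Q_\cup$ on $D$.
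2. If $D$ is not twin-free, then there is a query with one AND and one equality filter with which no OPT-form agrees on $D$.
3. For every query $\mathrm{SELECT}_S(E)$ with $E\in\mathcal O$, there is a rich twin-free document on which it disagrees with $Q_\cup$. □

**Corollary 1.** Let $D$ be a nonempty document. All equality-free queries have OPT-forms agreeing with them on $D$ iff $D$ is rich. All queries have such OPT-forms iff $D$ is rich and twin-free. □

The primitivity results of [16] concern equivalence on *all* documents. Corollary 1 identifies the documents on which UNION and inner filters are needed.

## 4 Parameterized Complexity

Let $p$-EVALUATION be EVALUATION with the size of the expression as parameter. Hardness is with respect to fixed-parameter many-one reductions. The classes $\mathrm A[1]\subseteq\mathrm A[2]\subseteq\dots\subseteq\mathrm{AW}[*]$ form a parameterized analogue of the polynomial hierarchy, and $\mathrm A[1]=\mathrm W[1]$ [5].

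Theorem 1(3) transfers parameterized lower bounds on admissible documents from SPARQL to $\mathcal O$, but it loses a constant in the depth. A direct encoding gives the exact levels.

**Theorem 3.** $p$-EVALUATION for $\mathcal O$ is $\mathrm{AW}[*]$-complete. For each fixed $d\ge2$, its restriction to depth at most $d$ is co-$\mathrm A[d-1]$-complete. □

Thus, for small queries and large documents, OPT alone is as hard as first-order logic.

## 5 Query Equivalence

Two expressions are *equivalent* if they have the same answers on every document. Expression $E$ is *contained* in $E'$ if $[\![E]\!]_D\subseteq[\![E']\!]_D$ for every $D$. No projection is applied, and documents are unrestricted.

**Theorem 4.** Equivalence and containment are decidable for $\mathcal O$-expressions of depth at most one. Both are undecidable at depth two, even for pairs $E$ and $E\ \mathrm{OPT}\ t$ with $t$ a triple pattern. □

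The new part is undecidability. Expressions of depth one are weakly well-designed, so their case also falls under [7]. As in [8], we express universal conditions by requiring that every answer of a pattern conflict with a given mapping. Here the conditions must be stated without AND.

Theorem 4 limits the algebraic approach to optimization taken in [15]. Inequivalence is recursively enumerable, since one can search for a separating document. Hence no recursively enumerable set of sound rewriting rules derives all equivalences between OPT-only expressions of depth two.

## 6 Conclusion

On admissible documents, OPT can take over the work of AND, UNION, and FILTER, up to one final test and a projection. The cost is a quadratic increase in size and a constant increase in depth, and no other nonempty documents allow such a simulation. The OPT-only fragment also shares the parameterized complexity of first-order logic and the undecidability of its equivalence problem. We leave open the smallest additive constant in Theorem 1 and the corresponding question for bag semantics.

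## References

[1] R. Angles and C. Gutierrez. The expressive power of SPARQL. In *ISWC*, 2008.

[2] E. Casanovas, P. Dellunde, and R. Jansana. On elementary equivalence for equality-free logic. *Notre Dame J. Formal Logic*, 37(3), 1996.

[3] R. G. Downey, M. R. Fellows, and U. Taylor. The parameterized complexity of relational database queries and an improved characterization of W[1]. In *DMTCS*, 1996.

[4] J. Flum and M. Grohe. Fixed-parameter tractability, definability, and model-checking. *SIAM J. Comput.*, 31(1), 2001.

[5] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[6] Y. Gurevich. The word problem for some classes of semigroups (in Russian). *Algebra i Logika*, 5:25–35, 1966.

[7] M. Kaminski and E. V. Kostylev. Complexity and expressive power of weakly well-designed SPARQL. *Theory Comput. Syst.*, 62(4):772–809, 2018.

[8] M. Kaminski and E. V. Kostylev. Subsumption of weakly well-designed SPARQL patterns is undecidable. arXiv:1901.09353, 2019.

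[9] R. Kontchakov and E. V. Kostylev. On expressibility of non-monotone operators in SPARQL. In *KR*, 2016.

[10] A. Letelier, J. Pérez, R. Pichler, and S. Skritek. Static analysis and optimization of semantic web queries. *ACM TODS*, 38(4), 2013.

[11] S. Mengel and S. Skritek. On tractable query evaluation for SPARQL. arXiv:1712.08939, 2017.

[12] J. Pérez, M. Arenas, and C. Gutierrez. Semantics and complexity of SPARQL. In *ISWC*, 2006; *ACM TODS*, 34(3), 2009.

[13] R. Pichler and S. Skritek. Containment and equivalence of well-designed SPARQL. In *PODS*, 2014.

[14] M. Romero. The tractability frontier of well-designed SPARQL queries. In *PODS*, 2018.

[15] M. Schmidt, M. Meier, and G. Lausen. Foundations of SPARQL query optimization. arXiv:0812.3788, 2008.

[16] X. Zhang and J. Van den Bussche. On the primitivity of operators in SPARQL. *Inf. Process. Lett.*, 114(9):480–485, 2014.

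[17] X. Zhang, J. Van den Bussche, and F. Picalausa. On the satisfiability problem for SPARQL patterns. *JAIR*, 56:403–428, 2016.

[18] X. Zhang, J. Van den Bussche, K. Wang, H. Zhang, X. Yang, and Z. Feng. On the expressivity of ASK queries in SPARQL. In *AAAI*, 2020.

## A Proofs of the Rewriting Results

The proof of Theorem 1 has four stages.

1. We simulate the algebra without union and selection by OPT.
2. We pass from $D$ to $\bar D$.
3. We evaluate arbitrary queries over $\bar D$ by register programs.
4. We express these programs in the algebra of the first stage.

### A.1 Eliminating Join and Difference

A *core expression* is built from triple patterns with $\Join$, $\setminus$, ⟕, and $\pi$. For its depth, each binary operator counts like OPT, and $\pi$ is ignored.

Split $V$ into infinitely many *public* and infinitely many *private* variables. Queries and core expressions use public variables only. A *flag* is a triple pattern made of three distinct private variables.

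Let $E\in\mathcal O$ and let $k$ be a flag. The pair $(E,k)$ *simulates* a core expression $A$ on $D$ if

- every $\nu\in[\![E]\!]_D$ is either *live*, meaning that it binds no variable of $k$, or *dead*, meaning that $\nu(k)\in D$; and
- the restrictions of the live answers to the public variables form exactly $[\![A]\!]_D$.

**Lemma 1.** From a core expression $A$ one can compute in polynomial time a pair $(E,k)$ that simulates $A$ on every rich document. The expression $E$ has $O(|A|)$ triple patterns, depth at most $d(A)+2$, and no new constants. □

*Proof.* Let $D$ be rich, and let $S,P,O$ be its sets of subjects, predicates, and objects. Suppose that $D$ has no key, so that $P\times O\times S\subseteq D$. Then $P\subseteq S$, $O\subseteq P$, and $S\subseteq O$. The three sets coincide and $D=S^3$, whence $|\bar D|=1$. This contradiction shows that $D$ has a key.

Let $m$ and $k$ be disjoint flags, with liveness referring to $k$. The step $(m;k)$ has one answer for each pair of triples of $D$. It therefore acts on a live mapping $\nu$ as follows.

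(∗) If $\nu(m)$ is a key, then $\nu$ is unchanged. If $m$ is entirely unbound or $\nu(m)\in D$, then all resulting mappings are dead.

Let $\mathit{lock}(m,k)$ be the list of four steps $\mathit{pick}(m);(m;k)$. Apply it to a live mapping $\nu$ that binds no variable of $\mathit{pick}(m)$. By (∗), at least one live mapping results. Every live result extends $\nu$ on private variables only and sends $m$ to a key.

We construct $(E,k)$ by induction. For a triple pattern $t$, take $E=t$ and a new flag. For $\pi_Y(A_1)$, take the pair for $A_1$ and rename its public variables outside $Y$ injectively to new private ones.

For a binary operator, take pairs $(E_1,k_1)$ and $(E_2,k_2)$ for the operands, with disjoint private variables. Let $m$ be a new flag, put $k=k_1$ and $H=E_1;\mathit{lock}(k_2,k_1)$, and define

$$
\begin{aligned}
A_1\mathbin{⟕}A_2:\quad&E=H\,;\,E_2,\\
A_1\setminus A_2:\quad&E=H\,;\,(E_2;k_1),\\
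A_1\Join A_2:\quad&E=H\,;\,(E_2;\mathit{lock}(m,k_2))\,;\,(m;k_1).
\end{aligned}
$$

Each step appended to $E_1$ either avoids the variables of $k_1$ or sends $k_1$ into $D$ in all its answers. So every intermediate mapping is live or dead. Dead mappings stay dead, because steps only extend mappings.

The live answers of $H$ have the same public parts as those of $E_1$, and they send $k_2$ to a key. Such an answer $\nu$ is incompatible with every dead answer of $(E_2,k_2)$. It is compatible with a live answer of $(E_2,k_2)$ exactly when their public parts are compatible. This proves the case ⟕.

In the case $\setminus$, the last step kills $\nu$ if there is a compatible live answer of $E_2$, and leaves it unchanged otherwise.

In the case $\Join$, the pair $(E_2;\mathit{lock}(m,k_2),\,k_2)$ also simulates $A_2$, and its live answers send $m$ to a key. If $\nu$ is joined with one of them, the result survives the last step by (∗). If there is no compatible one, then $m$ stays unbound and the last step kills $\nu$.

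Each operator adds a bounded number of triple patterns. Appending a lock, a step $(m;k)$, or a triple pattern to an expression of depth $e$ gives depth at most $\max(e,2)$. The depth bound follows by induction. □

### A.2 Identifying Twins

The algebraic operators make sense for partial functions with values in any set. For $h:M\to N$ and a set $\Omega$ of $N$-valued mappings, let $h^{-1}(\Omega)$ be the set of $M$-valued mappings $\mu$ with $h\circ\mu\in\Omega$.

**Lemma 2.** If $h$ is surjective, then $h^{-1}$ commutes with $\cup$, $\Join$, $\setminus$, ⟕, $\pi_S$, and equality-free selections. □

*Proof.* Union is immediate. Equality-free selections depend only on domains, which $h$ preserves.

For joins, suppose that $h\circ\mu=\nu_1\cup\nu_2$. The restrictions of $\mu$ to the domains of $\nu_1$ and $\nu_2$ are compatible preimages with union $\mu$. Conversely, $h$ preserves compatibility and unions.

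Next, suppose that $h\circ\mu\sim\nu$. Then $\nu$ has a preimage compatible with $\mu$: use the values of $\mu$ on common variables and arbitrary preimages elsewhere. Together with the preservation of compatibility, this gives the claim for $\setminus$, and hence for ⟕. Applied when $h\circ\mu=\nu|_S$, it gives $h^{-1}(\pi_S\Omega)\subseteq\pi_S(h^{-1}\Omega)$. The reverse inclusion is immediate. □

We evaluate a query on $\bar D$ by replacing each constant with its class. Let $h_D$ send each term occurring in $D$ to its class, and let $C_D$ be the image of $h_D$.

**Lemma 3.** If $Q$ is equality-free or $D$ is twin-free, then $[\![Q]\!]_D=h_D^{-1}([\![Q]\!]_{\bar D})$. □

*Proof.* Membership of a triple in $D$ depends only on the classes of its components. This proves the claim for triple patterns, and Lemma 2 extends it to equality-free queries. If $D$ is twin-free, then $h_D$ is injective. Moreover, a constant outside $D$ is never a twin of a term in $D$. So equality atoms are preserved as well. □

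### A.3 Register Programs

Let $D$ be nonempty and put $U=C_D\cup\{\bot\}$. A *row* is a partial function from *registers* to $U$. Rows combine like mappings, with $\bot$ treated as an ordinary value.

A *gate* $[\theta]$ is given by a Boolean combination $\theta$ of atoms
$$r=s,\qquad r=\bot,\qquad r=\bar c,\qquad(\alpha,\beta,\gamma)\in\bar D.$$
Here $r,s$ are registers, $c$ is a constant, and each of $\alpha,\beta,\gamma$ is a register or the class of a constant. The value of the gate is the set of assignments to the registers of $\theta$ that satisfy $\theta$.

A *program* is a list of instructions "$\Join G$" and "⟕ $W$" that begins with one of the first kind. Here $G$ is a gate, and $W$ is a gate or a program. Its value is obtained by applying the instructions in order to $\{\emptyset\}$. A program is thus an algebra expression with gates as leaves, and its depth is defined as for core expressions. If two programs use disjoint registers, then the value of their concatenation is the Cartesian product of their values.

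Let $X=\{?x_1,\dots,?x_n\}$. A *block* is a tuple $(r_0,\dots,r_n)$ of distinct registers. A row that assigns the block is *valid* if $r_0\ne\bot$. It *describes* the mapping that sends $?x_i$ to the value of $r_i$, leaving $?x_i$ unbound if this value is $\bot$.

**Lemma 4.** For a query $Q$ with variables in $X$, one can compute in polynomial time a program $L_Q$ and a block such that, for every nonempty $D$,

- the value of $L_Q$ is nonempty, and each of its rows assigns the whole block;
- the valid rows describe exactly the mappings in $[\![Q]\!]_{\bar D}$.

The program has $O((n+1)|Q|)$ gates of bounded size, uses only constants of $Q$, and has depth at most $d(Q)+1$. □

*Proof.* We use induction on $Q$. Let $L_1,L_2$ be the programs for the arguments, on disjoint registers, with blocks $(p_i)$ and $(q_i)$. All other registers below are new. The resulting block is $(r_i)$ unless stated otherwise. Put
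$$\mathit{merge}(p,q,r):=(p=\bot\wedge r=q)\vee(q=\bot\wedge r=p)\vee(p=q\wedge r=p).$$
The conditions $\mathit{merge}(p_i,q_i,r_i)$ for $1\le i\le n$ say that the first two described mappings are compatible and that the third is their union.

*Triple pattern $t$.* Let $t'$ be $t$ with each $?x_i$ replaced by $r_i$ and each constant by its class. Join the gate $[r_0=\bot\vee t'\in\bar D]$ with the gates $[r_i=\bot]$ for $?x_i\notin\mathit{vars}(t)$.

*AND.* Concatenate $L_1$ and $L_2$. Join with $[r_0=\bot\vee(p_0\ne\bot\wedge q_0\ne\bot)]$ and with $[r_0=\bot\vee\mathit{merge}(p_i,q_i,r_i)]$ for $1\le i\le n$.

*UNION.* Concatenate $L_1$ and $L_2$. Using one new register $s$, join with
$$[(s=\bot\wedge r_i=p_i)\vee(s\ne\bot\wedge r_i=q_i)]\qquad(0\le i\le n).$$
Both programs have nonempty values, so the block of every row of either program is copied to some resulting row.

*FILTER $R$.* Take a register $g_{R'}$ for each subcondition $R'$ of $R$. After $L_1$, join with the gates $[g_{R'}\ne\bot\leftrightarrow\theta_{R'}]$. For the atoms $\mathit{bnd}(?x_i)$, $?x_i=c$, and $?x_i={?x_j}$, the condition $\theta_{R'}$ is, respectively,
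$$p_i\ne\bot,\qquad p_i=\bar c,\qquad p_i=p_j\wedge p_i\ne\bot.$$
For a compound $R'$, it applies the connective of $R'$ to the conditions $g_{R''}\ne\bot$ of its arguments. Finally, join with $[r_0=\bot\vee(p_0\ne\bot\wedge g_R\ne\bot)]$. The block is $(r_0,p_1,\dots,p_n)$.

*SELECT.* For each $?x_i$ that is not selected, join with $[r_i=\bot]$ and replace $p_i$ by $r_i$ in the block of $L_1$.

In these five cases the gates spell out the definition of the operator on valid rows. The value is nonempty in each case: the copying and defining gates can always be satisfied, and the remaining gates hold when $r_0=\bot$.

*OPT.* Let $W$ be $L_2$ followed by joins with $[q_0\ne\bot]$ and with $[\mathit{merge}(p_i,q_i,r_i)]$ for $1\le i\le n$. The program is
$$L_1\mathbin{⟕}W\mathbin{⟕}[r_0=p_0]\mathbin{⟕}\cdots\mathbin{⟕}[r_n=p_n].$$
Consider a row of $L_1$ that describes $\mu_1$. It shares exactly $p_1,\dots,p_n$ with $W$. The rows of $W$ compatible with it correspond to the valid rows of $L_2$ that describe some $\mu_2\sim\mu_1$. In each of them, $r_1,\dots,r_n$ describe $\mu_1\cup\mu_2$, and the later instructions do not change these registers.

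If there is no such row, then $r_1,\dots,r_n$ are still unassigned, and the later instructions make them describe $\mu_1$. In both cases $r_0$ receives the value of $p_0$. This is the semantics of OPT, and no row is lost.

Each argument program is used once, which gives the size bound. Only the last case uses a program as a right operand, and there $W$ has depth at most $d(Q_2)+1$. This gives the depth bound. □

### A.4 Encoding the Registers

A *tuple formula* is a first-order formula whose variables $u,v,\dots$ range over the triples of $D$. Its atoms have the form $(\alpha,\beta,\gamma)\in D$, where each entry is a constant or a component $u_j$ of a variable. We identify $u$ with a triple pattern $(?u_1,?u_2,?u_3)$ of three distinct public variables.

The usual translation from calculus to algebra turns tuple formulas into core expressions. Take a nonempty list of variables containing the free ones, and let $\mathit{All}$ be the join of their triple patterns.

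- An atom $t$ becomes $\mathit{All}\Join t$. If $t$ has a constant in a position that RDF forbids, it becomes $\mathit{All}\setminus\mathit{All}$ instead.
- Conjunction becomes join, and negation becomes difference from $\mathit{All}$.
- For $\exists v$, translate the body with $v$ added to the list, and project $v$ away.

Formulas of bounded size yield expressions of bounded size. By (1), $\alpha\approx\beta$ is such a formula.

Now let $D$ be rich. We implement each register by four new tuple variables $(u,w^1,w^2,w^3)$. Its *selector* is the least $j$ for which $w^j$ and $u$ have different images in $\bar D$, if there is one. Define $\mathit{val}:D^4\to U$ to be $\overline{u_j}$ if the selector is $j$, and $\bot$ if there is no selector. Since $|\bar D|\ge2$, all four cases occur for every $u\in D$. Hence $\mathit{val}$ is surjective.

A mapping that binds each register either not at all or to an element of $D^4$ can be regarded as a partial function from registers to $D^4$. This identification respects compatibility and union.

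**Lemma 5.** Let $L$ be a program with gates of bounded size. One can compute in polynomial time a core expression $L^*$ such that, on every rich $D$, the set $[\![L^*]\!]_D$ is the preimage under $\mathit{val}$ of the value of $L$. The expression $L^*$ has size $O(|L|)$, depth at most $d(L)+O(1)$, and no new constants. □

*Proof.* Each of the four selector cases is a Boolean combination of twin tests. Once the selectors are fixed, an atom of a gate becomes a truth value, a twin test, or an atom of a tuple formula. So the preimage of each gate is defined by a tuple formula of bounded size, and hence by a core expression of bounded size.

Substitute these expressions for the gates of $L$. By Lemma 2, with $h=\mathit{val}$, the result has the required value. □

### A.5 Proof of Theorem 1

Let $D$ be admissible for $Q$. Take $L_Q$ and its block $(r_i)$ from Lemma 4, and let $L$ be $L_Q$ followed by $\Join[r_0\ne\bot]$.

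*Part 1.* For $1\le i\le n$ and $1\le j\le3$, take a tuple variable $v$ whose $j$-th component is $?x_i$ and whose other two components are new. The condition $\mathit{val}(r_i)=\overline{v_j}$ is a tuple formula of bounded size. Translate it, project the two new components away, and call the result $\mathit{Out}_{ij}$. Associating to the left, put
$$A=\pi_X(L^*\mathbin{⟕}\mathit{Out}_{11}\mathbin{⟕}\mathit{Out}_{12}\mathbin{⟕}\cdots\mathbin{⟕}\mathit{Out}_{n3}).$$

Consider an answer of $L^*$. If $\mathit{val}(r_i)=\bot$, then no $\mathit{Out}_{ij}$ matches and $?x_i$ stays unbound. Otherwise, let $j$ be the first position in which the class $\mathit{val}(r_i)$ occurs in $\bar D$. All members of the class occur in position $j$ of $D$. So $\mathit{Out}_{ij}$ produces one extension for each member, and the later operands for this $i$ add nothing.

By Lemmas 5, 4, and 3,
$$[\![A]\!]_D=h_D^{-1}([\![Q]\!]_{\bar D})=[\![Q]\!]_D.$$
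Let $(E,k)$ simulate $A$ as in Lemma 1, and let $?f$ be the first variable of $k$. The filter $\neg\mathit{bnd}(?f)$ keeps exactly the live answers.

*Part 2.* Put $E'=\mathit{pick}(k);E$, where $E$ forms a single step. If no predicate is a subject, then every answer of $\mathit{pick}(k)$ sends $k$ to a key. It is therefore compatible with all live answers of $E$ and with no dead ones. If $E$ has a live answer, projection to $X$ gives $[\![Q]\!]_D$. Otherwise it gives only the empty mapping.

*Part 3.* For $1\le i\le n$, join $L$ with $[r_i=\overline{\mu(?x_i)}]$ if $\mu$ binds $?x_i$, and with $[r_i=\bot]$ otherwise. Call the resulting program $L_\mu$. Its value is nonempty iff $\mu\in[\![Q]\!]_D$.

Let $t$ consist of three new public variables, and let $(F,k)$ simulate $t\setminus\pi_\emptyset(L_\mu^*)$. Then $F$ has no live answer iff $\mu\in[\![Q]\!]_D$.

Put $E_\mu=\mathit{pick}(k);F$, using fixed names for the nine variables of $\mathit{pick}(k)$. Let $\rho_D$ be an answer of $\mathit{pick}(k)$ that sends $k$ to a key. One can be found by searching $D^3$. The chain $F$ begins with $t$, so all its answers bind variables outside the domain of $\rho_D$. Thus $\rho_D\in[\![E_\mu]\!]_D$ iff $\rho_D$ is compatible with no answer of $F$. This holds iff $F$ has no live answer.

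The claims about time, size, depth, and constants follow from Lemmas 1, 4, and 5. □

### A.6 Proof of Theorem 2

*Part 1.* Here $\bar D$ has one triple, so each triple pattern has at most one answer on $\bar D$. By induction, the same holds for each $\mathcal O$-expression, and hence for each OPT-form. By Lemma 3, all answers of an OPT-form on $D$ have the same domain. The answers of $Q_\cup$ have two different domains.

*Part 2.* Let $a\ne b$ be twins occurring in position $j$ of $D$. The query
$$((?x_1,?x_2,?x_3)\ \mathrm{AND}\ (?y_1,?y_2,?y_3))\ \mathrm{FILTER}\ {?x_j}={?y_j}$$
has an answer that sends $?x_j$ and $?y_j$ to $a$. Changing the value of $?y_j$ to $b$ gives a non-answer. By Lemma 3, the answers of an OPT-form are closed under such changes.

*Part 3.* We use the constant-mapping argument of [17, Lemma 5]. Let $\nu$ send all variables of $E$ to one IRI, and let $D_0$ consist of the triples $\nu(t)$ for the patterns $t$ of $E$. For each term $a$ of $D_0$, add a triple $(n_a,\mathit{tag},a)$, where $\mathit{tag}$ and the $n_a$ are distinct new IRIs.

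In the resulting document $D$, each component of an added triple is determined by the other two. Every term occurs in an added triple, so $D$ is twin-free. It has at least two triples and is therefore rich.

By induction on $E$, we have $\nu\in[\![E]\!]_D$. Hence $\mathrm{SELECT}_S(E)$ has an answer whose domain contains the domain of every other answer. The query $Q_\cup$ has no such answer. □

## B Proof of the Complexity Result (Theorem 3)

We use two known facts about model checking parameterized by the length of the sentence. Both hold on graphs and on structures with relations of arity at most three. The problem is $\mathrm A[s]$-complete for $\Sigma_s$-sentences [4], and it is $\mathrm{AW}[*]$-complete for arbitrary first-order sentences [3, 5].

*Membership.* For each triple pattern $t$ of the input and each $Y\subseteq\mathit{vars}(t)$, compute the relation $R_{t,Y}=\pi_Y[\![t]\!]_D$. For $Y=\emptyset$ this is a truth value.

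For each subexpression $E$ we define formulas $M_{E,Y}$ and $K_{E,Y}$ with free variables in $Y$. They say that a mapping with domain $Y$ is an answer of $E$, respectively is compatible with one.

For a triple pattern, $K_{t,Y}$ is the atom for $R_{t,Y\cap\mathit{vars}(t)}$. The formula $M_{t,Y}$ is the atom for $R_{t,Y}$ if $Y=\mathit{vars}(t)$, and is false otherwise. For $E=E_1;E_2$, put

$$
\begin{aligned}
M_{E,Y}&=(M_{E_1,Y}\wedge\neg K_{E_2,Y})\ \vee\bigvee_{Y_1\cup Y_2=Y}(M_{E_1,Y_1}\wedge M_{E_2,Y_2}),\\
K_{E,Y}&=\bigvee_{Z\subseteq\mathit{vars}(E)}\exists(Z\smallsetminus Y)\ M_{E,Z}.
\end{aligned}
$$

Suppose that $d(E)\le e$. By induction, $K_{E,Y}$ is equivalent to a $\Sigma_e$-formula, and for $e\ge1$, $M_{E,Y}$ is equivalent to a $\Pi_{e-1}$-formula. Level zero means quantifier-free. The induction step uses $d(E_2)\le e-1$.

We may assume that $Y=\mathit{dom}(\mu)$ is contained in $\mathit{vars}(E)$. Add a singleton relation $C_y=\{\mu(y)\}$ for each $y\in Y$. Then $\mu$ is an answer iff the sentence $\forall Y(\bigwedge_{y\in Y}C_y(y)\to M_{E,Y})$ holds. Its length is bounded by a computable function of $|E|$. If $d(E)\le d$ and $d\ge2$, it can be written in $\Pi_{d-1}$. This proves both upper bounds.

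*Hardness.* Let $H$ be a nonempty graph. Write a given $\Sigma_s$-sentence as $\varphi_1$, where
$$\varphi_i=\exists\mathbf x_i\,\neg\varphi_{i+1}\quad(i<s),\qquad\varphi_s=\exists\mathbf x_s\,\psi.$$
Here the $\mathbf x_i$ are disjoint nonempty lists of variables, and $\psi$ is a NAND circuit over equality and edge atoms. Regard vertices, bits, and the names below as distinct IRIs. The document consists of the triples

- $(\mathit{node},\mathit{node},v)$ for each vertex $v$;
- $(v,w,\ell)$ for all vertices $v,w$, where $\ell$ is one of three labels recording whether they are equal, adjacent, or neither;
- $(\mathit{eq},\ell,b)$ and $(\mathit{edge},\ell,b')$, where the bits $b,b'$ are the truth values of equality and adjacency under label $\ell$;
- $(b,b',b\ \mathrm{NAND}\ b')$ and $(\mathit{is},b,b)$ for all bits $b,b'$.

Let $N_i$ be the chain of the patterns $(\mathit{node},\mathit{node},?x)$ for $x$ in $\mathbf x_1,\dots,\mathbf x_i$. The chain $E_s$ begins with $N_s$. For each atom $\alpha$ on variables $x,y$, it continues with $(?x,?y,?l_\alpha)$, followed by $(\mathit{eq},?l_\alpha,?z_\alpha)$ or $(\mathit{edge},?l_\alpha,?z_\alpha)$ as appropriate. For each NAND gate, in topological order, it then has a step $(?z,?z',?z'')$ on the variables of the two inputs and a new output variable. Name the output of the circuit $?k_s$.

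Each step after $N_s$ has exactly one compatible match. So the answers of $E_s$ correspond to the assignments of vertices to variables, with $?k_s$ holding the truth value of $\psi$. For $i<s$, take a new variable $?k_i$ and put
$$E_i=N_i\ ;\ (\mathit{is},1,?k_{i+1})\ ;\ \big(E_{i+1};(\mathit{is},0,?k_i)\big).$$

We claim that, for an assignment $\beta$ of vertices to $\mathbf x_1,\dots,\mathbf x_{i-1}$, the mapping $\beta\cup\{?k_i\mapsto1\}$ is compatible with an answer of $E_i$ iff $H\models\varphi_i[\beta]$. For $i=s$ this was just shown.

Let $i<s$, and let $\beta'$ extend $\beta$ to $\mathbf x_i$. By induction, the last step of $E_i$ binds $?k_i$ to $0$ if $\varphi_{i+1}[\beta']$ holds, and leaves $?k_i$ unbound otherwise. Hence a compatible answer exists iff $\varphi_{i+1}[\beta']$ fails for some $\beta'$. This proves the claim.

All answers of $E_1$ bind $\mathbf x_1$. Thus $\{?k_1\mapsto1\}$ is an answer of $(\mathit{is},1,?k_1);E_1$ iff $H\not\models\varphi_1$. This expression has depth $s+1$ and depends only on the sentence. Taking $s=d-1$ gives co-$\mathrm A[d-1]$-hardness. Applying the construction to a prenex form of the negation of an arbitrary sentence gives $\mathrm{AW}[*]$-hardness. □

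## C Proof of the Equivalence Result (Theorem 4)

### C.1 Depth One

An expression of depth at most one is a chain of triple patterns. Whether $\mu$ is an answer depends only on which of the patterns $\mu|_Y(t)$ have a match, for $t$ in the chain and $Y\subseteq\mathit{vars}(t)$.

Suppose that $\mu\in[\![E]\!]_D$ and $\mu\notin[\![E']\!]_D$. For both chains, retain one matching triple for each of these patterns that has one. The resulting subdocument is still a counterexample, and it has at most eight triples per triple pattern. Up to renaming terms that do not occur in $E$ or $E'$, there are finitely many documents of this size, and all can be tested. This decides containment, and hence equivalence. □

### C.2 Depth Two

Gurevich [6] proved the following problem undecidable. Given nonempty words $u_0,v_0,\dots,u_n,v_n$ over a finite alphabet, do the equations $u_i=v_i$ for $1\le i\le n$ imply $u_0=v_0$ in all finite semigroups?

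The implication fails iff there is a *separating action*. This is a finite set $M$ with a map $x\mapsto x\cdot a$ for each letter $a$, such that

- $x\cdot u_i=x\cdot v_i$ for all $x\in M$ and $1\le i\le n$; and
- $m_0\cdot u_0\ne m_0\cdot v_0$ for some $m_0\in M$.

Indeed, a finite counterexample with an identity adjoined acts on itself in this way. Conversely, the maps of a separating action generate a finite counterexample.

*Construction.* Regard the letters and $e,g,c_0,c_1,c_2$ as distinct IRIs. A *rule* has a list of triple patterns as its body and one triple pattern as its head. The symbol $\ast$ stands for a new variable in a body, and for the fixed variable $?k$ in a head. Write
$$\mathit{cell}(\alpha)=(e,\alpha,\ast),\qquad\mathit{link}(\alpha,\beta)=(\alpha,\beta,\ast).$$
For $u=a_1\cdots a_\ell$, let $\alpha\xrightarrow{u}{?y}$ be the list $(a_1,\alpha,?z_1),(a_2,?z_1,?z_2),\dots,(a_\ell,?z_{\ell-1},?y)$, with new intermediate variables. For $\ell=1$ this is $(a_1,\alpha,?y)$. The rules are as follows, with $a$ ranging over the letters.

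1. $(g,g,\ast)\Rightarrow\mathit{cell}(c_i)$, for $i=0,1,2$.
2. $\mathit{cell}(?x)\Rightarrow(a,?x,\ast)$.
3. $\mathit{cell}(?x),\ ?x\xrightarrow{a}{?y}\Rightarrow\mathit{cell}(?y)$.
4. $\mathit{cell}(?x)\Rightarrow\mathit{link}(?x,?x)$.
5. $\mathit{cell}(?x),\ \mathit{link}(?x,?y),\ \mathit{link}(?x,?z)\Rightarrow\mathit{link}(?y,?z)$.
6. $\mathit{cell}(?x),\ \mathit{link}(?x,?y),\ ?x\xrightarrow{u}{?x'},\ ?y\xrightarrow{v}{?y'}\Rightarrow\mathit{link}(?x',?y')$, for $(u,v)=(a,a)$ and for $(u,v)=(u_i,v_i)$ with $i\ge1$.
7. $c_0\xrightarrow{u_0}{?x}\Rightarrow\mathit{link}(c_1,?x)$, and $c_0\xrightarrow{v_0}{?x}\Rightarrow\mathit{link}(c_2,?x)$.

For each rule $t_1,\dots,t_\ell\Rightarrow t$, form the chain $t_1;\dots;t_\ell;t;(g,g,?f)$, where $?f$ is one new variable common to all rules. Let $F_1,\dots,F_m$ be these chains, and put
$$E=(g,g,?k);F_1;\dots;F_m;(c_1,c_2,?f),\qquad E'=E;(g,g,?f).$$
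Both expressions have depth two.

If every answer of $E$ on $D$ binds $?f$, then $E$ and $E'$ agree on $D$. On the other hand, every answer of $E'$ binds $?f$, because its last pattern has a match whenever its first one does. So equivalence and the containment of $E$ in $E'$ both fail exactly when $E$ has, on some document, an answer that leaves $?f$ unbound. We show that this happens iff a separating action exists.

*From an answer to an action.* Suppose that $E$ has such an answer on $D$. Then $(g,g,?f)$ has a match, so every answer of every $F_j$ binds $?f$. Consequently, the given answer has the form $\{?k\mapsto\kappa\}$ and is incompatible with all answers of all $F_j$. Also, $D$ has no triple that begins with $c_1,c_2$.

In particular, all answers of $F_j$ bind $?k$. A simultaneous match of the body of the corresponding rule is an answer of $t_1;\dots;t_\ell$. If it did not extend to a match of the head, it would yield an answer of $F_j$ that leaves $?k$ unbound. So $D$ satisfies every rule, with $?k$ read existentially.

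Let $N$ be the set of terms $x$ such that some triple of $D$ begins with $e,x$. Call $x,y\in N$ *linked* if some triple begins with $x,y$. Rule 1 puts $c_0,c_1,c_2$ in $N$. Rules 4 and 5 make linkedness an equivalence relation on $N$. By rules 2 and 3, each $x\in N$ has a successor $y$ with $(a,x,y)\in D$, and all such successors lie in $N$.

By rule 6 for $(a,a)$, the formula $[x]\cdot a=[y]$ defines a map on the classes. The other instances of rule 6, with $?x$ and $?y$ given the same value, show that $[x]\cdot u_i=[x]\cdot v_i$ for $i\ge1$. By rule 7,
$$[c_0]\cdot u_0=[c_1]\ne[c_2]=[c_0]\cdot v_0.$$
The classes therefore carry a separating action.

*From an action to an answer.* Given a separating action, take the elements of $M$ to be new IRIs and put $N=M\cup\{c_0,c_1,c_2\}$. Let $\lambda:N\to M$ be the identity on $M$, with
$$\lambda(c_0)=m_0,\qquad\lambda(c_1)=m_0\cdot u_0,\qquad\lambda(c_2)=m_0\cdot v_0.$$
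Let $D$ consist of $(g,g,g)$ and, for all $x,y\in N$ and all letters $a$, the triples
$$(e,x,e),\qquad(a,x,\lambda(x)\cdot a),\qquad(x,y,e)\ \text{ whenever }\lambda(x)=\lambda(y).$$

Evaluate a rule body from left to right. Every variable not written as $\ast$ receives a value in $N$. Every step has a compatible match, because each element of $N$ is linked to itself and has a successor for each letter. So all answers of the body chain match the entire body.

Links in $D$ express equality under $\lambda$, and a $u$-path from $x$ ends in $\lambda(x)\cdot u$. Hence all the rules hold in $D$. The head therefore always matches, and it binds $?k$ to $e$ or to an element of $M$.

It follows that $\{?k\mapsto g\}$ is incompatible with every answer of every $F_j$. Finally, $(c_1,c_2,?f)$ has no match, since $\lambda(c_1)\ne\lambda(c_2)$. Thus $\{?k\mapsto g\}$ is an answer of $E$ that leaves $?f$ unbound. □
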